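\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry,enumitem}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A phase transition for boundary detection under high-dimensional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
High-dimensional data are commonly modeled as noisy samples from a manifold, which may have a boundary. Many boundary detectors, including the BD-LLE algorithm of Kuo and Wu, score a point using only the distances among that point and its $K$ nearest neighbors. We determine how many neighbors such a detector needs when Gaussian noise is strong enough to decide who the neighbors are. For $n$ samples on a $d$-dimensional manifold in $\R^p$ with noise level $\sigma$, let $L=\log(n\sigma^dp^{d/4})$. If $K\le(\frac43-\delta)L$, the $F1$ score of every such detector tends to $0$ on every manifold, even if the detector knows the manifold and is given the best threshold. If $K\ge(\frac43+\delta)L$, an eigengap of the local covariance matrix finds almost all points of a collar of width of order $\sigma(p/L)^{1/4}$ while flagging a vanishing fraction of the data. When $\sigma p^{1/4}=n^{-o(1)}$, its $F1$ score tends to $1$. The constant $\frac43$ depends on neither the manifold nor the sampling density. We also show that BD-LLE does not attain this threshold, and that $\epsilon$-radius balls need more neighbors than any power of $\log n$.
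\end{abstract}

\keywords{Manifold with boundary; Boundary detection; Nearest neighbors; High-dimensional noise; Local covariance matrix; Contiguity.}

\maketitle

\section{Introduction}
Most methods in manifold learning read the geometry near a sample from its nearest neighbors. Boundary detection is a typical case, since the neighbors of a boundary point lie on one side of it. In high ambient dimension, however, noise both displaces the neighbors and changes which samples become neighbors. This work asks how much of the boundary remains visible in a neighborhood selected in this way.

The question comes from Kuo and Wu \cite{KW}. Their algorithm, BD-LLE, computes a boundary indicator from the Gram matrix of the $K$ nearest neighbors (KNN) of each sample. For noiseless data they prove consistency when $K\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. For data with high-dimensional Gaussian noise, all the detectors in their experiment fail, and they propose applying Diffusion Maps first. Their paper leaves open whether the failure lies in those detectors or in the neighborhoods.

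Our contributions are as follows. We show that the clean positions of the noisy nearest neighbors are asymptotically a sample from a Gaussian kernel, whose bandwidth is set by the noise. Their Gram matrix is then a finite rank deformation of a Wigner matrix, which becomes supercritical at $K=\frac43L$. Below this value, the laws of the Gram matrix at any two points of the manifold are mutually contiguous, so every score built from it fails (Theorem \ref{thm:lower}). Above it, the $d$-th eigengap of the local covariance matrix converges to an explicit function of the distance to the boundary (Theorem \ref{thm:spec}). This gives a detector that needs no regularizer and does not know $\sigma$ (Theorem \ref{thm:upper}). For example, let $p=n$ and $\sigma=p^{-1/4}$. Then BD-LLE labels every sample as a boundary point, whatever $K$ and the regularizer are, while the best $F1$ score of a local detector jumps from $0$ to $1$ at $K=\frac43\log n$.

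We first recall earlier work on noisy neighborhoods. The closest is \cite{LMR}, which identifies a range of radii, above the scale of the noise, where the noisy local covariance matrix is close to the noiseless one. Related perturbation bounds are in \cite{KM,DW}. The probability that a noisy sample falls in a given ball is estimated in \cite{Shen}. For a fixed number of points, \cite{Vandaele} shows that neighbor relations become random below the scale $\sigma p^{1/4}$. Our results concern neighborhoods below that scale, selected from a growing number of candidates.

We next turn to boundary detection. Guarantees for noiseless data are given in \cite{BS,AC,CPS}, and minimax rates in \cite{AAL}. The analysis in \cite{Kohli} allows heteroskedastic noise of level up to $p^{-1/4}(\log p)^{-1/2}$. It assumes that the noise is normal to the manifold and that the tangent spaces are known, and it does not quantify how the stochastic error depends on the bandwidth. The recent methods of \cite{Hickok} are tested on noisy data, with guarantees for noiseless balls and half balls. That paper also reviews LoDD, an earlier boundary score based on local eigenvalues. We know of no earlier lower bound on the number of noisy neighbors.

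Our proofs borrow several tools. The comparison of Wishart and Wigner densities goes back to \cite{JL,BDER}, and we adapt it to submatrices selected by a nearest neighbor search. The spectral transition is that of \cite{BBP}, in the form given in \cite{CDF,BGN}. The second moment method for sub-Gaussian spikes follows \cite{PWBM}. For the reverse contiguity we use a convexity argument of Talagrand \cite{Tal}; see also \cite{CH}.

Section 2 reviews BD-LLE and defines local detectors. Section 3 gives the model and the new algorithm. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices. Table \ref{tab} lists the main notation.

\begin{table}[ht]
\caption{Main notation.}\label{tab}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline\hline
$M$, $P$, $\mu$ & The manifold, the sampling density and the sampling law\\
$\tilde\epsilon(x)$, $M_r$ & Geodesic distance to $\partial M$, and the collar $\{\tilde\epsilon<r\}$\\
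$x_i$, $z_i$ & Clean and noisy samples\\
$\Gamma_k$ & Gram matrix of the neighbors of $z_k$\\
$\ell$, $L$, $h$ & The scales defined in \eqref{scales}\\
$B_k$, $E_k$ & The BD-LLE indicator and the local eigengap at $z_k$\\ \hline
\end{tabular}
\end{table}

\section{Review of BD-LLE}
Let $\X=\{z_i\}_{i=1}^n\subset\R^p$, and let $z_{k,1},\dots,z_{k,K}$ be the $K$ nearest neighbors of $z_k$ in order of distance. Define $\Gamma_k\in\R^{K\times K}$ by
\[
(\Gamma_k)_{ij}=\langle z_{k,i}-z_k,\,z_{k,j}-z_k\rangle .
\]
Given a regularizer $c>0$, BD-LLE \cite{KW} computes
\begin{equation}\label{BI}
B_k=1-\frac cK\,\one^\top(\Gamma_k+cI)^{-1}\one
\end{equation}
and returns the points with $B_k\ge\frac12\max_iB_i$. The matrix $\Gamma_k$ determines $z_k$ and its neighbors up to a rigid motion. The next definition therefore covers every replacement of \eqref{BI} that keeps its locality and its invariance.

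\begin{definition}
A local detector with $K$ neighbors returns $\partial\X=\{z_k:\psi_n(\Gamma_k)\ge\tau\}$. Here $\psi_n$ is a deterministic Borel function, which may depend on all parameters of the model, including the manifold. The threshold $\tau$ is an arbitrary random variable, which may depend on all the noisy and clean samples.
\end{definition}

Besides \eqref{BI} with deterministic $c$, examples of such scores include the hyperplane score of \cite{Hickok} and any function of the eigenvalues of a KNN local covariance matrix.

\section{Boundary detection through the local eigengap}
\subsection{Setup of the problem}
We use the noise model of \cite[Section 6]{KW}. As in the high-dimensional examples there, a fixed manifold is placed in $\R^p$ by appending zero coordinates.

\begin{assumption}\label{as1}
$M\subset\R^D$ is a fixed compact smooth $d$-dimensional submanifold with smooth nonempty boundary. The points $x_i$ are i.i.d.\ with law $\mu$, which has a continuous positive density $P$ on $M$. We observe $z_i=(x_i,0)+\eta_i\in\R^D\times\R^q$, where $p=D+q$ and the $\eta_i\sim\mathcal N(0,\sigma^2I_p)$ are independent of each other and of the $x_i$.
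\end{assumption}

The parameters $p$, $\sigma$ and $K$ depend on $n$, and all limits are taken as $n\to\infty$. Set
\begin{equation}\label{scales}
\ell=\sigma q^{1/4},\qquad L=\log(n\ell^d),\qquad h=\ell\Big(\frac{3}{4L}\Big)^{1/4}.
\end{equation}

\begin{assumption}\label{as2}
$q\ge(\log n)^7$, and $n^{b-1/d}\le\ell\le(\log n)^{1/5}$ for some fixed $b>0$.
\end{assumption}

Both assumptions are in force from now on. They give $q/p\to1$, $L\asymp\log n$ and $h=O((\log n)^{-1/20})$. The lower bound on $\ell$ says that the noise scale exceeds the spacing of the samples. The length $\sigma\sqrt p$ of a noise vector may be much larger than the diameter of $M$.

Let $\X_r=\{z_k:x_k\in M_r\}$. As in \cite{KW}, we evaluate an output $\partial\X$ by
\[
F1(\partial\X,r)=\frac{2|\partial\X\cap\X_r|}{|\partial\X|+|\X_r|}.
\]
We also use a weaker goal. A detector \emph{screens} $M_r$ if $|\partial\X|/n\to0$ and $|\partial\X\cap\X_r|/|\X_r|\to1$ in probability.

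\subsection{Main idea of the algorithm}
The following heuristic is made rigorous in the appendices. Up to a term that does not depend on $j$, the quantity $|z_j-z_k|^2/\ell^2$ is $|x_j-x_k|^2/\ell^2$ plus a nearly Gaussian error of variance $6$. About $e^L$ samples compete, so the winners have errors near $-\sqrt{12L}$. So far in the tail, the probability that $z_j$ wins is proportional to $\exp(-|x_j-x_k|^2/2h^2)$.

The clean neighbors thus have variance $h^2$ in each tangent direction. Near $\partial M$, truncation reduces the variance across the boundary. A tangent direction contributes $Kh^2$ to the Gram matrix, and it produces an outlying eigenvalue when this exceeds $\ell^2\sqrt K$. That condition is $K>\frac43L$.

\begin{algo}\label{alg}
The inputs are $\X$, $d$ and $K$.
\begin{enumerate}[label=(\arabic*)]
\item For each $k$, let $\bar z_k$ be the mean of $z_{k,1},\dots,z_{k,K}$. Compute the eigenvalues $\lambda_1(z_k)\ge\lambda_2(z_k)\ge\cdots$ of $\sum_{j=1}^K(z_{k,j}-\bar z_k)(z_{k,j}-\bar z_k)^\top$.
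\item Let $E_k=\lambda_d(z_k)-\lambda_{d+1}(z_k)$.
\item Return $\partial\X=\{z_k:E_k\le\frac12\operatorname{median}_iE_i\}$.
\end{enumerate}
\end{algo}

Since $E_k$ is a function of $\Gamma_k$, this is a local detector.

\section{Theoretical analysis}
\subsection{Preliminary definitions}
We write $\PP_x$ for the law of the data given $x_k=x$, and we drop the index $k$ under $\PP_x$.

\begin{definition}
For $t\in\R$, let $V(t)$ be the variance of a standard normal variable conditioned to exceed $-t$, and let $V(\infty)=1$. Let $\Psi(s)=(s-1)^2/s$ for $s\ge1$ and $\Psi(s)=0$ for $0\le s\le1$.
\end{definition}

We have $V\le1$ and $V(0)=1-2/\pi$, and $V$ is strictly increasing on $[0,\infty]$. To see this, let $\varrho$ be the normal density divided by the normal distribution function. Then $t+\varrho>0$ and $V=1-\varrho(t+\varrho)=1+\varrho'$. Hence $V'=\varrho G$ with $G=(t+\varrho)^2-V$. Since $G(0)=4/\pi-1>0$ and $G'=2(t+\varrho)V-\varrho G\ge-\varrho G$, the function $G$ stays positive.

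\subsection{A lower bound for all local detectors in the KNN scheme}
The proof of the following theorem is in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Suppose $\limsup K/L<4/3$.
\begin{enumerate}[label=(\arabic*)]
\item If $A_n$ are Borel sets and $\inf_{x\in M}\PP_x(\Gamma\in A_n)\to0$, then $\sup_{x\in M}\PP_x(\Gamma\in A_n)\to0$.
\item Let $r\to0$ and $nr\to\infty$. Every local detector has $F1(\partial\X,r)\to0$ in probability. If $|\partial\X|/n\to0$ in probability, then $|\partial\X\cap\X_r|/|\X_r|\to0$ in probability. In particular, no local detector screens $M_r$.
\end{enumerate}
\end{theorem}

This bound holds for each fixed $M$ and $P$, for instance for uniform samples on a flat disk. By (1), a pattern of distances that is rare at a single interior point is rare at every boundary point. The threshold increases with $n$, because a larger sample offers more candidates with favorable noise.

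\subsection{Analyses of the local covariance matrix and the eigengap in the KNN scheme}
The next two theorems are proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:spec}
Suppose $K/L\to\kappa\in[1,\infty)$, and let $\theta=\sqrt{3\kappa/4}$. Put $V_i(x)=1$ for $i<d$, $V_d(x)=V(\tilde\epsilon(x)/h)$ and $V_{d+1}(x)=0$. For each $\delta>0$ there is $c_0>0$, depending only on $\delta$, $M$ and $P$, such that for large $n$ and all $x\in M$,
\[
\PP_x\bigg(\max_{i\le d+1}\Big|\frac{\lambda_i-\sigma^2q}{\sigma^2\sqrt{qK}}-\Big(2-\frac1\theta\Big)-\Psi\big(\theta V_i(x)\big)\Big|>\delta\theta\bigg)\le e^{-c_0\sqrt\kappa L}+O(n^{-2}).
\]
\end{theorem}

So $E_k/(\sigma^2\sqrt{qK})$ approximates $\Psi(\theta V(\tilde\epsilon(x_k)/h))$, which involves neither the density nor the curvature. This function vanishes identically if $\kappa\le4/3$. Suppose $\kappa>4/3$. As $\Psi(s)/s$ is nondecreasing, $\Psi(\theta V(0))\le V(0)\Psi(\theta)<\Psi(\theta)/2$. Hence there is a unique $t_\kappa\in(0,\infty)$ with
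\[
\Psi(\theta V(t_\kappa))=\tfrac12\Psi(\theta).
\]

\begin{theorem}\label{thm:upper}
Suppose $K/L\to\kappa\in(4/3,\infty)$, and let $r=t_\kappa h$.
\begin{enumerate}[label=(\arabic*)]
\item Algorithm \ref{alg} screens $M_r$.
\item If $\ell=n^{-o(1)}$, then $F1(\partial\X,r)\to1$ in probability.
\item There is $\kappa_0$, depending only on $M$, $P$ and $b$, such that $F1(\partial\X,r)\to1$ in probability whenever $\kappa\ge\kappa_0$.
\end{enumerate}
\end{theorem}

A detector may ignore its farthest neighbors, so larger $K$ is covered as well. Thus $\frac43L$ is the exact threshold for screening throughout Assumption \ref{as2}. When $\ell=n^{-o(1)}$, we have $L\sim\log n$, and the best $F1$ score passes from $0$ to $1$ at $\frac43\log n$.

\subsection{Analyses of BD-LLE and of the $\epsilon$-radius ball scheme}
Neither the indicator \eqref{BI} nor the $\epsilon$-radius ball scheme can reach this threshold. The proofs are in Appendix \ref{app:props}.

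\begin{proposition}\label{prop:bdlle}\
\begin{enumerate}[label=(\arabic*)]
\item Suppose $1\le K\le n-1$ and $(K/n)^{1/d}=o(\sigma\sqrt p)$. With probability tending to $1$, BD-LLE returns $\partial\X=\X$ simultaneously for all $c>0$.
\item Suppose $K/L\to\kappa\in(0,\infty)$, and let $c=c(n)>0$ be deterministic. The total variation distance between the laws of $B$ under $\PP_x$ and $\PP_{x'}$ tends to $0$ uniformly in $x,x'\in M$. Moreover, the conclusion of Theorem \ref{thm:lower}(2) holds for the score $B$ with any threshold.
\end{enumerate}
\end{proposition}

By (1), BD-LLE needs neighborhoods of clean radius at least of order $\sigma p^{1/2}$, even with a data-driven regularizer. Algorithm \ref{alg} works at the scale $\sigma(p/L)^{1/4}$.

\begin{proposition}\label{prop:ball}
Let $\epsilon=\epsilon(n)$ be deterministic, and let $N$ be the number of other samples within distance $\epsilon$ of $z_k$. Every subsequence has a further subsequence along which one of the following holds.
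\begin{enumerate}[label=(\arabic*)]
\item $\inf_{x\in M}\PP_x(N=0)$ is bounded away from $0$.
\item $\inf_{x\in M}\PP_x(N\ge e^{A\sqrt{\log n}})\to1$ for every fixed $A$.
\end{enumerate}
\end{proposition}

A rule based on the neighborhood must treat all isolated points alike. In case (1), it therefore misses a positive fraction of the collar or flags a positive fraction of the interior. In case (2), it uses more neighbors than any power of $\log n$.

\section{Discussion}
We have located the number of noisy nearest neighbors at which the boundary becomes detectable. Below $\frac43L$, no change of the boundary indicator can repair BD-LLE. Above it, a change of indicator suffices, and no global denoising is needed.

The lower bound concerns scores computed from one neighborhood. It does not apply to methods that combine several neighborhoods, such as that of \cite{CPS}, or to the Diffusion Maps preprocessing of \cite{KW}. The results are asymptotic, and we have not optimized the condition $q\ge(\log n)^7$.

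Two questions remain open. When $\ell$ is polynomially small, we know the exact threshold for screening, but we only place the threshold for $F1\to1$ between $\frac43L$ and $\kappa_0L$. We also do not know the narrowest collar that can be recovered with a given $K\gg\log n$.

\appendix

\section{The law of a noisy neighborhood}\label{app:law}
\subsection{Preliminary definitions}
In Appendices \ref{app:law}--\ref{app:upper} we assume $K/L\to\kappa\in(0,\infty)$ and that $n$ is large. All estimates are uniform in $x\in M$. The positive constants $C,c_1$ may change from line to line.

When studying one neighborhood, we number the samples $0,\dots,n-1$ and take $z_0$ as the center, with $x_0=x$. Write $z_j=(y_j,\sigma g_j)$ with $y_j\in\R^D$ and $g_j\sim\mathcal N(0,I_q)$. We condition on $y_0$ and assume $|y_0-x|\le\sigma\log n$, which fails with probability $O(n^{-2})$. Assumption \ref{as2} gives $\sigma\log n=o(h)$. Put
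\begin{gather*}
\beta=\sqrt{L/3},\qquad \nu=\frac{h^2}{\ell^2}=\frac1{2\beta},\qquad \xi_j=\frac{y_j-y_0}{h},\qquad W_{ij}=\frac{\langle g_i,g_j\rangle-q\delta_{ij}}{\sqrt q},\\
U_j=W_{jj}-2W_{0j},\qquad S_j=\nu|\xi_j|^2+U_j .
\end{gather*}
For $i,j\ge1$ we have the identity
\begin{equation}\label{gram}
\ell^{-2}\langle z_i-z_0,z_j-z_0\rangle=\sqrt q(1+\delta_{ij})+\nu\langle\xi_i,\xi_j\rangle+W_{00}-W_{0i}-W_{0j}+W_{ij}.
\end{equation}
So the neighbors are the $K$ indices with the smallest $S_j$. We relabel them $1,\dots,K$ in uniformly random order. This loses nothing, because the diagonal of $\Gamma$ determines their order by distance. By \eqref{gram}, $\Gamma$ is a function of
\[
\mathcal R=\big((\xi_j)_{1\le j\le K},(W_{ij})_{0\le i,j\le K}\big).
\]

A GOE matrix is a symmetric matrix with independent entries, $\mathcal N(0,1)$ above the diagonal and $\mathcal N(0,2)$ on it. In the \emph{Wigner model}, with law $\tilde\PP_x$, we replace the $n\times n$ matrix $W$ by an independent GOE matrix, select the $K$ smallest $S_j$, and define $\Gamma$ by the right side of \eqref{gram}.

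\subsection{Lemma for the noise}

\begin{lemma}\label{lem:wig}
Uniformly over Borel sets $A$,
\[
\PP_x(\mathcal R\in A)\le(1+o(1))\tilde\PP_x(\mathcal R\in A)+O(n^{-2}).
\]
In particular, the two laws of $\mathcal R$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
Let $W^{(m)}$ be a fixed $m\times m$ principal block, with density $f_m$ in the true model and $\tilde f_m$ in the Wigner model. Let $C_0m\le T\le q^{1/6}$, where $C_0$ is a large absolute constant. If $Y$ is symmetric and $\|Y\|_F=1$, Bernstein's inequality for weighted sums of chi-square variables gives $\PP(|\tr(YW^{(m)})|>T/2)\le2e^{-c_1T^2}$. The same bound holds for the GOE. The unit sphere of symmetric matrices has a $\frac12$-net of size at most $5^{m^2}$, so in both models
\begin{equation}\label{tail}
\PP(\|W^{(m)}\|_F>T)\le e^{-c_1T^2}.
\end{equation}
On $\{\|w\|_F\le T\}$, the Wishart and GOE densities are
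\[
f_m(w)\propto\det(I+w/\sqrt q)^{(q-m-1)/2}e^{-\sqrt q\tr w/2},\qquad \tilde f_m(w)\propto e^{-\tr w^2/4}.
\]
By Taylor's formula, the logarithm of the first expression is $-\tr w^2/4+O(T^3/\sqrt q)$. Integrating over this ball and using \eqref{tail} compares the normalizing constants. Therefore
\begin{equation}\label{ratio}
|\log(f_m/\tilde f_m)|\le C(T^3/\sqrt q+e^{-c_1T^2})\qquad\text{on }\{\|w\|_F\le T\}.
\end{equation}

Given $z_0$, the unselected $S_j$ are i.i.d., and their law depends on $g_0$ only through $W_{00}$. Let $F(\cdot\,|w_{00})$ and $\tilde F$ be their distribution functions in the two models. Take $T_1=C_1\sqrt{\log n}$ with $C_1$ large, and let $|w_{00}|\le T_1$. Given $W_{00}=w_{00}$, the entry $W_{0j}$ is centered Gaussian with variance at most $2$, and $W_{jj}$ has its unconditional law. So $\max(|W_{0j}|,|W_{jj}|)\le T_1$ with probability $1-O(n^{-3})$. Applying \eqref{ratio} with $T=2T_1$ to the conditional density $f_2/f_1$ gives
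\begin{equation}\label{cdf}
F(s|w_{00})=\big(1+O((\log n)^{-2})\big)\tilde F(s)+O(n^{-3})\qquad\text{for all }s.
\end{equation}

Let $S_{\max}=\max_{j\le K}S_j$. With respect to the product of the unconditioned laws of the $\xi_j$ and Lebesgue measure in $w$, the density of $\mathcal R$ is
\[
\binom{n-1}{K}f_{K+1}(w)\big(1-F(S_{\max}|w_{00})\big)^{n-1-K},
\]
and likewise in the Wigner model. By \eqref{ratio} and \eqref{cdf}, the ratio of the two densities is $1+o(1)$ on the set where
\[
\|w\|_F\le C_2\log n,\qquad |w_{00}|\le T_1,\qquad n\tilde F(S_{\max})\le C_2\log n .
\]
For large $C_2$, each condition fails with $\PP_x$-probability $O(n^{-2})$. For the first, use \eqref{tail} and a union bound over at most $n^K=e^{O((\log n)^2)}$ sets of neighbors. The second follows from \eqref{tail}. For the third, $F(S_{\max}|W_{00})$ is the $K$-th smallest of $n-1$ independent uniform variables, so the Chernoff bound and \eqref{cdf} apply.
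\end{proof}

\subsection{Lemma for the geometry}
Let $\mathfrak m$ be $h^{-d}$ times the law of an unselected $\xi_j$. Define
\[
Z=\int e^{-|\xi|^2/2}\mathfrak m(d\xi),\qquad \pi(d\xi)=Z^{-1}e^{-|\xi|^2/2}\mathfrak m(d\xi).
\]
Let $\bar\xi$ and $\Sigma$ be the mean and the covariance matrix of $\pi$.

\begin{lemma}\label{lem:geo}
The following hold, with constants depending only on $M$ and $P$.
\begin{enumerate}[label=(\arabic*)]
\item $\mathfrak m\{|\xi|\le1\}\ge c_1$, $c_1\le Z\le C$, and $\E_\pi e^{|\xi|^2/4}\le C$.
\item Up to $o(1)$, the eigenvalues of $\Sigma$ are $V_1(x),\dots,V_d(x),0,\dots,0$.
\item For each $\delta>0$ and large $n$, we have $\E_\pi e^{\langle a,\xi-\bar\xi\rangle}\le e^{(1+\delta)|a|^2/2}$ for all $a\in\R^D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every Euclidean ball of radius $h$ has $\mu$-measure at most $Ch^d$. Convolution preserves this bound, so every unit ball has $\mathfrak m$-measure at most $C$. The ball of radius $h/2$ about $x$ has $\mu$-measure at least $c_1h^d$, and $\sigma\log n=o(h)$. These facts give (1).

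For (2) and (3), take any sequence of pairs $(x,y_0)$. Pass to a subsequence along which $x\to x_\infty$ and $\tilde\epsilon(x)/h\to t\in[0,\infty]$. In a smooth chart at $x_\infty$, one sees that the measures $h^{-d}\mu(x+h\,\cdot)$ converge vaguely to $P(x_\infty)$ times Lebesgue measure on
\[
\mathcal H=\{\xi\in T_{x_\infty}M:\langle\xi,\mathbf n\rangle\ge-t\}.
\]
Here $\mathbf n$ is the inward unit normal of $\partial M$, and $\mathcal H=T_{x_\infty}M$ if $t=\infty$. The measure $\mathfrak m$ is obtained from these by a translation and a Gaussian convolution of size $o(1)$, so it has the same limit. By the bound on unit balls, integrals of continuous functions with Gaussian decay converge too.

It follows that, locally uniformly in $a$, the covariance of the probability measure proportional to $e^{-|\xi-a|^2/2}\mathfrak m(d\xi)$ converges. Its limit is the covariance of a shifted standard Gaussian on $T_{x_\infty}M$ conditioned on $\mathcal H$. The case $a=0$ gives (2).

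This covariance is also the Hessian of $\chi(a)=\log\E_\pi e^{\langle a,\xi-\bar\xi\rangle}$, and its limit is at most $I$ because $V\le1$. Since $\chi(0)=0$ and $\nabla\chi(0)=0$, we obtain (3) on any fixed ball. For large $|a|$, use
\[
\chi(a)=\frac{|a|^2}2-\langle a,\bar\xi\rangle+\log\Big(Z^{-1}\int e^{-|\xi-a|^2/2}\mathfrak m(d\xi)\Big)\le\frac{|a|^2}2+C|a|+C.\qedhere
\]
\end{proof}

\subsection{Lemma for the selection}
We now work in the Wigner model. There $U_j\sim\mathcal N(0,6)$, and $\zeta_j=-(W_{0j}+W_{jj})/3\sim\mathcal N(0,\frac13)$ is independent of $U_j$. We have
\begin{equation}\label{zeta}
-W_{0j}=\zeta_j+U_j/3,\qquad W_{jj}=U_j/3-2\zeta_j .
\end{equation}
The selection depends only on the pairs $(\xi_j,U_j)$. So after selection, $\alpha=W_{00}$, the $\zeta_j$ and the $W_{ij}$ with $1\le i<j\le K$ keep their joint Gaussian law and are independent of all these pairs.

Define $s_*>0$ by $(n-1)h^d(12\pi)^{-1/2}e^{-s_*^2/12}=\beta$. Then $s_*^2/12=L+O(\log L)$, and hence
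\[
s_*=6\beta(1+\rho_n),\qquad \rho_n=O(\log L/L).
\]
Put $u_j=\beta(S_j+s_*)$. Let $\Lambda$ be $n-1$ times the law of an unselected pair $(u_j,\xi_j)$. Substituting $U=-s_*+w/\beta$ in the $\mathcal N(0,6)$ density gives
\begin{equation}\label{intensity}
\Lambda(du,d\xi)=\exp\Big((1+\rho_n)w-\frac{w^2}{4L}\Big)\,du\,\mathfrak m(d\xi),\qquad w=u-\frac{|\xi|^2}2 .
\end{equation}
Let $u^*$ be the $(K+1)$-th smallest $u_j$. For the neighbors, put $v_j=u^*-u_j$ and $\omega_j=v_j+|\xi_j|^2/2$. Let $\Pi$ be the product of the standard exponential law and $\pi$.

\begin{lemma}\label{lem:sel}\
\begin{enumerate}[label=(\arabic*)]
\item $\Lambda\{u\le s\}=(1+o(1))Ze^s$ uniformly for $s\in[0,2\log L]$.
\item We have $u^*\in[0,2\log L]$ with probability $1-O(n^{-2})$. For a suitable $C$, we have $|u^*-\log K|\le C$ with probability $1-o(1)$.
\item Given $u^*\in[0,2\log L]$, the pairs $(v_j,\xi_j)_{j\le K}$ are i.i.d.\ and $\E e^{\omega_j/4}\le C$. The mean and covariance of $\xi_j$ are $\bar\xi+o(1)$ and $\Sigma+o(1)$. The joint law of the pairs is at total variation distance $o(1)$ from $\Pi^{\otimes K}$.
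\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s\in[0,2\log L]$. On $\{u\le s\}$, write $v=s-u$ and $\omega=v+|\xi|^2/2$, so that $w=s-\omega$. By \eqref{intensity}, $\Lambda=Ze^se^{a}\Pi$ on this set, where $a=\rho_nw-w^2/(4L)$. Let $\delta_n=(\log L)^2/L$. We have $|a|\le C\delta_n(1+\omega^2)$ and $a\le1+\omega/8$, so
\[
|e^a-1|\le C\delta_ne^{\omega/4}.
\]
Lemma \ref{lem:geo}(1) gives $\E_\Pi e^{\omega/2}\le C$, and (1) follows.

The number of $j$ with $u_j\le s$ is binomial with mean $\Lambda\{u\le s\}$. Thus $\tilde\PP_x(u^*<0)\le C^{K+1}/(K+1)!=O(n^{-2})$. The other claims in (2) follow from Chernoff bounds at $s=2\log L$ and $s=\log K\pm C$.

Given $u^*=s$, the $K$ smaller observations in random order are i.i.d.\ from $\Lambda$ conditioned on $\{u\le s\}$. Their density $R$ with respect to $\Pi$ satisfies $|R-1|\le C\delta_ne^{\omega/4}$. This gives the moment statements, and also $\E_\Pi(R-1)^2\le C\delta_n^2$. The chi-square divergence of the $K$-fold products is at most $(1+C\delta_n^2)^K-1$, which tends to $0$.
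\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The Gram matrix of fewer neighbors is a function of the Gram matrix of more neighbors. We may therefore assume $K/L\to\kappa\in(0,4/3)$. The restriction $\kappa<4/3$ is used only in Section \ref{sec:second}.

\subsection{Reduction to a Gaussian shift}\label{sec:shift}
By Lemmas \ref{lem:wig} and \ref{lem:sel}, the law of $\Gamma$ under $\PP_x$ is within $o(1)$ in total variation of a mixture of the following \emph{reduced models}. In each of them, $y_0$ and $u^*$ are fixed with $|u^*-\log K|\le C$, the pairs $(v_j,\xi_j)$ are i.i.d.\ with law $\Pi$, and $\alpha,\zeta_j,W_{ij}$ are independent Gaussians as above.

Write $S_j=S_j^\circ+\Delta$, where
\[
S_j^\circ=-s_*+(\log K-v_j)/\beta,\qquad \Delta=(u^*-\log K)/\beta=O(L^{-1/2}).
\]
Let $\Phi(v;\alpha,\zeta,W)$ be the symmetric matrix with entries
\[
\Phi_{jj}=\ell^2(2\sqrt q+\alpha+S_j^\circ),\qquad
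\Phi_{ij}=\ell^2\Big(\sqrt q+\alpha+\frac{S_i^\circ+S_j^\circ}3+\zeta_i+\zeta_j+W_{ij}\Big)\quad(i<j).
\]
The law $Q_n$ of $\Gamma^\circ=\Phi(v;\alpha,\zeta,W)$ does not depend on $x$, $y_0$ or $u^*$. Put
\[
\tilde\xi_j=\xi_j-\bar\xi,\qquad a_j=\nu\Big(\langle\bar\xi,\xi_j\rangle-\frac{|\bar\xi|^2}2-\frac{|\xi_j|^2}3\Big)-\frac\Delta6 .
\]
Substituting \eqref{zeta} and $U_j=S_j-\nu|\xi_j|^2$ into \eqref{gram} gives
\begin{equation}\label{shift}
\Gamma=\Phi\big(v;\ \alpha+\Delta,\ (\zeta_j+a_j)_j,\ (W_{ij}+\nu\langle\tilde\xi_i,\tilde\xi_j\rangle)_{i<j}\big).
\end{equation}
So the location of the center enters only through a shift of the Gaussian variables. This shift is independent of those variables and of $v$.

\subsection{Two lemmas}
Two sequences of laws are mutually contiguous if the same sequences of events have vanishing probability under both. This property is preserved by products with a common law and by common measurable maps.

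\begin{lemma}\label{lem:cont}
For each $n$, let $\mathbf g$ be a standard Gaussian vector, and let $\vartheta,\vartheta'$ be i.i.d.\ bounded random vectors of the same dimension, independent of $\mathbf g$. Suppose $\sup_n\E e^{\gamma\langle\vartheta,\vartheta'\rangle}<\infty$ for some $\gamma>1$. Then the laws of $\mathbf g$ and $\mathbf g+\vartheta$ are mutually contiguous.
\end{lemma}

\begin{proof}
The likelihood ratio is $\mathcal L(g)=\E_\vartheta e^{\langle\vartheta,g\rangle-|\vartheta|^2/2}$. It satisfies $\E\mathcal L(\mathbf g)=1$ and, for some $C\ge1$ independent of $n$,
\[
\E\mathcal L(\mathbf g)^2=\E e^{\langle\vartheta,\vartheta'\rangle}\le C,\qquad
\E|\nabla\mathcal L(\mathbf g)|^2=\E\big[\langle\vartheta,\vartheta'\rangle e^{\langle\vartheta,\vartheta'\rangle}\big]\le C .
\]
By Cauchy--Schwarz, $\PP(\mathbf g+\vartheta\in A)\le\sqrt{C\,\PP(\mathbf g\in A)}$. This is one direction.

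By the Paley--Zygmund and Markov inequalities, the set $\mathcal A=\{\mathcal L\ge\frac12,\ |\nabla\mathcal L|\le3C\}$ has Gaussian measure at least $\frac1{4C}-\frac1{9C}$. Since $\log\mathcal L$ is convex,
\[
\log\mathcal L(g)\ge-\log2-6C\operatorname{dist}(g,\mathcal A).
\]
Gaussian concentration shows that $\operatorname{dist}(\mathbf g,\mathcal A)$ is tight, so $1/\mathcal L(\mathbf g)$ is tight. The other direction follows from $\PP(\mathbf g\in A)\le\PP(\mathcal L(\mathbf g)<\delta)+\PP(\mathbf g+\vartheta\in A)/\delta$.
\end{proof}

\begin{lemma}\label{lem:lln}
For any Borel sets $A_n$, the indicators $I_k$ of $\{\Gamma_k\in A_n\}$ satisfy $\frac1n\sum_{k=1}^nI_k-\E I_1\to0$ in probability.
\end{lemma}

\begin{proof}
It suffices to show that $\operatorname{Cov}(I_1,I_2)\to0$. Extend the sample to an infinite i.i.d.\ sequence, and let $n'$ be an independent Poisson variable of mean $n$. For $k=1,2$, consider three pools of candidate neighbors of $z_k$: the original pool, $\{z_3,\dots,z_{n+1}\}$, and $\{z_3,\dots,z_{n'+2}\}$. They differ in $O_{\PP}(\sqrt n)$ points. By exchangeability and $K=o(\sqrt n)$, they give the same neighbors with probability $1-o(1)$.

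By Lemmas \ref{lem:wig} and \ref{lem:sel}(3), with probability $1-o(1)$ all these neighbors satisfy $|y_j-x_k|\le Ch\sqrt{\log L}=o(1)$. Compute $I_k'$ from those points of the Poisson pool with $|y_j-x_k|<|x_1-x_2|/2$, and set $I_k'=0$ if there are fewer than $K$ of them. Then $\PP(I_k'\ne I_k)\to0$.

Given $x_1,x_2$, the variables $I_1'$ and $I_2'$ are independent, because they use disjoint regions of a Poisson process and independent noise vectors. Comparison with the second pool gives $\E[I_k'|x_1,x_2]-\PP_{x_k}(\Gamma\in A_n)\to0$ in $L^1$. Since $x_1$ and $x_2$ are independent, $\E I_1I_2=(\E I_1)^2+o(1)$.
\end{proof}

\subsection{Proof of part (1)}\label{sec:second}
We have $K\nu^2\to3\kappa/4<1$. Choose $\gamma>1$ and $\delta>0$ with $\gamma(1+\delta)^2\,3\kappa/4<1$. In any reduced model, Lemma \ref{lem:geo} and Chebyshev's inequality show that
\[
\mathcal E=\Big\{\sum_j\tilde\xi_j\tilde\xi_j^\top\preceq(1+\delta)KI,\quad\sum_j|\xi_j|^4\le CK\Big\}
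\]
has probability $1-o(1)$. So we may condition on $\mathcal E$. After standardizing the Gaussian variables, the shift in \eqref{shift} is
\[
\vartheta=\big(\Delta/\sqrt2,\ (\sqrt3a_j)_j,\ (\nu\langle\tilde\xi_i,\tilde\xi_j\rangle)_{i<j}\big).
\]
On $\mathcal E$, the first two blocks have bounded norm, since $K\nu^2$ and $K\Delta^2$ are bounded. Denote an independent copy by primes, and put $Y=\sum_j\tilde\xi_j\tilde\xi_j'^{\top}\in\R^{D\times D}$. Then
\[
\sum_{i<j}\langle\tilde\xi_i,\tilde\xi_j\rangle\langle\tilde\xi_i',\tilde\xi_j'\rangle=\frac12\|Y\|_F^2-\frac12\sum_j|\tilde\xi_j|^2|\tilde\xi_j'|^2\le\frac12\|Y\|_F^2 .
\]
Let $\mathbf A$ be an independent $D\times D$ matrix with i.i.d.\ standard Gaussian entries. We linearize the square using $\mathbf A$, and then integrate the $\tilde\xi_j'$ by Lemma \ref{lem:geo}(3):
\begin{align*}
\E\big[e^{\gamma\langle\vartheta,\vartheta'\rangle}\,\big|\,\mathcal E\cap\mathcal E'\big]
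&\le C\,\E\big[1_{\mathcal E}\,e^{\gamma\nu^2\|Y\|_F^2/2}\big]
=C\,\E\Big[1_{\mathcal E}\exp\Big(\sqrt\gamma\,\nu\sum_j\langle\mathbf A^\top\tilde\xi_j,\tilde\xi_j'\rangle\Big)\Big]\\
&\le C\,\E\Big[1_{\mathcal E}\exp\Big(\frac{\gamma(1+\delta)\nu^2}2\sum_j|\mathbf A^\top\tilde\xi_j|^2\Big)\Big]\\
&\le C\,\E\,e^{\gamma(1+\delta)^2K\nu^2\|\mathbf A\|_F^2/2}
=C\big(1-\gamma(1+\delta)^2K\nu^2\big)^{-D^2/2}.
\end{align*}
This is bounded. By Lemma \ref{lem:cont} and \eqref{shift}, the laws of $\Gamma$ along any sequence of reduced models are mutually contiguous with $Q_n$.

If $\inf_x\PP_x(\Gamma\in A_n)\to0$, then $A_n$ has vanishing probability along some sequence of reduced models. Hence $Q_n(A_n)\to0$. Then $A_n$ has vanishing probability along every sequence of reduced models, which gives $\sup_x\PP_x(\Gamma\in A_n)\to0$. \qed

\subsection{Proof of part (2)}\label{sec:f1}
Write $\psi_k=\psi_n(\Gamma_k)$. For $\delta\in(0,1)$, choose a deterministic $\tau_\delta=\tau_\delta(n)$ with
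\[
\PP(\psi_1>\tau_\delta)\le\delta\le\PP(\psi_1\ge\tau_\delta).
\]
Then $\inf_x\PP_x(\psi>\tau_\delta)\le\delta$. Part (1) and a diagonal argument give
\begin{equation}\label{small}
\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{x\in M}\PP_x(\psi>\tau_\delta)=0 .
\end{equation}
In collar coordinates,
\begin{equation}\label{collar}
\mu(M_r)=r\int_{\partial M}P+o(r).
\end{equation}
Thus $|\X_r|/(n\mu(M_r))\to1$ in probability. By Lemma \ref{lem:lln}, at least $\delta n/2$ indices satisfy $\psi_k\ge\tau_\delta$, with probability $1-o(1)$. On that event there are two cases.

If $\tau\le\tau_\delta$, then $|\partial\X|\ge\delta n/2$ and $F1\le4|\X_r|/(\delta n)$, which tends to $0$ in probability.

If $\tau>\tau_\delta$, then $|\partial\X\cap\X_r|\le\#\{k:x_k\in M_r,\ \psi_k>\tau_\delta\}$. This count has expectation at most $n\mu(M_r)\sup_x\PP_x(\psi>\tau_\delta)$. Also, $F1\le2|\partial\X\cap\X_r|/|\X_r|$.

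Markov's inequality and \eqref{small} now give $F1\to0$, on letting $n\to\infty$ and then $\delta\to0$. If $|\partial\X|/n\to0$ in probability, the first case has vanishing probability, and the second claim follows in the same way. \qed

\section{Proofs of Theorem \ref{thm:spec} and Theorem \ref{thm:upper}}\label{app:upper}
\subsection{Proof of Theorem \ref{thm:spec}}
We use the following result \cite{CDF,BGN}. Let $W_m$ be an $m\times m$ GOE matrix, let $\theta_1\ge\dots\ge\theta_d\ge0$ be fixed, and set $\theta_{d+1}=0$. For $i\le d+1$, the $i$-th largest eigenvalue of
\begin{equation}\label{deformed}
W_m/\sqrt m+\diag(\theta_1,\dots,\theta_d,0,\dots,0)
\end{equation}
converges in probability to $2+\Psi(\theta_i)$. By Weyl's inequality, the convergence is uniform for bounded $\theta_i$. Each eigenvalue is a $\sqrt{2/m}$-Lipschitz function of the standardized entries. So, for large $m$, it differs from its limit by more than $\delta$ with probability at most $2e^{-c_1\delta^2m}$, where $c_1$ is absolute.

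By Lemmas \ref{lem:wig} and \ref{lem:sel}(2), we may work in the Wigner model and condition on $u^*\in[0,2\log L]$. Let the columns of $H\in\R^{K\times(K-1)}$ be an orthonormal basis of $\one^\perp$. The numbers $\lambda_1,\dots,\lambda_{K-1}$ are the eigenvalues of $H^\top\Gamma H$. With $\Xi=[\xi_1,\dots,\xi_K]$ and $W=(W_{ij})_{1\le i,j\le K}$, identity \eqref{gram} gives
\[
\ell^{-2}H^\top\Gamma H=\sqrt q\,I+\nu H^\top\Xi^\top\Xi H+H^\top WH .
\]
Let $\gamma_j\sim\mathcal N(0,\frac23)$ be auxiliary independent variables. Let $\hat W$ have the off-diagonal entries of $W$ and the diagonal entries $\gamma_j-2\zeta_j$. Then $\hat W$ is a GOE matrix independent of $\Xi$. By \eqref{zeta} and $U_j=-s_*+(u^*-\omega_j)/\beta$,
\[
W=\hat W+\frac{u^*/\beta-s_*}3\,I-\diag\Big(\gamma_j+\frac{\omega_j}{3\beta}\Big).
\]
We divide by $\sqrt K$ and treat the terms in turn. Below, $c_1$ depends on $\delta$, $M$ and $P$, but not on $\kappa$.

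First, $(u^*/\beta-s_*)/(3\sqrt K)\to-1/\theta$.

Second, by Lemma \ref{lem:sel}(3), the last diagonal matrix has norm at most $\delta\sqrt K$, except with probability $CK\exp(-c_1\min(K,\beta\sqrt K))$.

Third, the nonzero eigenvalues of $\nu H^\top\Xi^\top\Xi H/\sqrt K$ are those of $\nu\sqrt K\,\hat\Sigma$. Here $\hat\Sigma$ is the empirical covariance matrix of the $\xi_j$, and $\nu\sqrt K\to\theta$. By Lemma \ref{lem:sel}(3) and Bernstein's inequality, $\|\hat\Sigma-\Sigma\|\le\delta$ except with probability $Ce^{-c_1K}$.

Finally, $H^\top\hat WH$ is a GOE matrix of size $K-1$. It remains one in an orthonormal eigenbasis of $H^\top\Xi^\top\Xi H$, since it is independent of $\Xi$. Outside the exceptional events, Lemma \ref{lem:geo}(2) and Weyl's inequality show that
\[
\frac{\lambda_i-\sigma^2q}{\sigma^2\sqrt{qK}}+\frac1\theta
\]
is within $C\delta\theta$ of the $i$-th eigenvalue of a matrix \eqref{deformed} with $m=K-1$ and $\theta_i=\theta V_i(x)$. Since $\min(K,\beta\sqrt K)\ge\sqrt\kappa L/2$ for large $n$, the theorem follows after rescaling $\delta$. \qed

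\subsection{Proof of Theorem \ref{thm:upper}}
Put $t_k=\tilde\epsilon(x_k)/h$, $f(t)=\Psi(\theta V(t))$ and $\hat E_k=E_k/(\sigma^2\sqrt{qK})$. The function $f$ is continuous and nondecreasing, and it is strictly increasing near $t_\kappa$. Since $h\to0$, Theorem \ref{thm:spec} gives $\hat E_1\to\Psi(\theta)$ in probability. By Markov's inequality, the median of the $\hat E_k$ has the same limit. So the normalized threshold of Algorithm \ref{alg} tends to $f(t_\kappa)=\Psi(\theta)/2$.

Fix $\delta\in(0,t_\kappa)$, and fix $T>t_\kappa$ with $f(T)\ge\frac34\Psi(\theta)$. There is $\delta_1>0$ such that, with probability $1-o(1)$, every point of the symmetric difference $\partial\X\,\triangle\,\X_r$ has one of the following types:
\begin{enumerate}[label=(\roman*)]
\item $|t_k-t_\kappa|\le\delta$;
\item $t_k\le T$ and $|\hat E_k-f(t_k)|>\delta_1$;
\item $t_k>T$ and $|\hat E_k-f(t_k)|>\Psi(\theta)/8$.
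\end{enumerate}
By \eqref{collar} and Theorem \ref{thm:spec}, the expected numbers of points of these types are at most
\[
C\delta nh+o(nh),\qquad o(nh),\qquad ne^{-c_0\sqrt\kappa L}+O(n^{-1}).
\]
Moreover, $nh\to\infty$, and $|\X_r|/(nh)$ converges in probability to a positive constant.

Points of type (iii) are not in $\X_r$, and their expected number is $o(n)$. Letting $\delta\to0$ proves (1).

Since $1-F1\le|\partial\X\,\triangle\,\X_r|/|\X_r|$, we have $F1\to1$ whenever $e^{-c_0\sqrt\kappa L}=o(h)$. Recall that $L\ge bd\log n$. If $\ell=n^{-o(1)}$, then $h=n^{-o(1)}$, which proves (2). If $\theta\ge2$, then $\Psi(\theta)\ge\theta/4$, so the constant $c_0$ for type (iii) can be chosen independently of $\kappa$. As $h\ge1/n$, this proves (3). \qed

\section{Proofs of Proposition \ref{prop:bdlle} and Proposition \ref{prop:ball}}\label{app:props}
\subsection{Proof of Proposition \ref{prop:bdlle}}
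(1) With probability $1-o(1)$, we have $|W_{ij}|\le C\sqrt{\log n}$ and $|y_i-x_i|\le C\sigma\sqrt{\log n}$ for all $i,j$. By the Chernoff bound, we may also assume that each $x_k$ has at least $K$ other clean samples within distance $C((K+\log n)/n)^{1/d}=o(\sigma\sqrt q)$.

On this event, $|z_j-z_k|^2=|y_j-y_k|^2+(2+o(1))\sigma^2q$ for all $j\ne k$. So every neighbor of $z_k$ satisfies $|y_j-y_k|^2=o(\sigma^2q)$. By \eqref{gram}, $(\Gamma_k)_{ij}=\sigma^2q(1+\delta_{ij}+o(1))$ uniformly. Hence every entry of $\Gamma_k\one$ is $(1+o(1))m$, where $m=(K+1)\sigma^2q$.

Let $\varpi$ be the spectral measure of $\Gamma_k$ at the unit vector $\one/\sqrt K$. Its first two moments are $m_1=(1+o(1))m$ and $m_2=(1+o(1))m^2$. By \eqref{BI}, $B_k=\int\lambda(\lambda+c)^{-1}\varpi(d\lambda)$. The Cauchy--Schwarz and Jensen inequalities give
\[
\frac{m_1^2}{m_2+cm_1}\le B_k\le\frac{m_1}{m_1+c}.
\]
Thus $B_k=(1+o(1))\,m/(m+c)$ uniformly in $k$ and $c$, and every point passes the threshold.

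(2) Work in a reduced model of Section \ref{sec:shift}. Write
\[
\ell^{-2}\Gamma=(\sqrt q+\alpha)\one\one^\top+\sqrt q\,I+R,
\]
and define $R^\circ$ from $\Gamma^\circ$ in the same way. The pair $(R,R^\circ)$ is independent of $\alpha$, and both matrices have norm $O_\PP(L^{3/2})=o_\PP(\sqrt q)$. By \eqref{shift}, $\|R-R^\circ\|_F=O_\PP(\sqrt L)$.

By \eqref{BI}, $B=1-c/(KJ)$, where $J=\min_{\one^\top w=1}w^\top(\Gamma+cI)w$. We have $J/\ell^2=\sqrt q+\alpha+Y$, with
\[
Y=\min_{\one^\top w=1}\big\{(\sqrt q+c/\ell^2)|w|^2+w^\top Rw\big\}.
\]
Define $Y^\circ$ from $R^\circ$ likewise. With probability $1-o(1)$, both minima exist, and comparison with $w=\one/K$ shows that both minimizers satisfy $|w|^2\le2/K$. Therefore $|Y-Y^\circ|\le2\|R-R^\circ\|/K\to0$ in probability.

Since $\alpha\sim\mathcal N(0,2)$ is independent of $(Y,Y^\circ)$, the laws of $\alpha+Y$ and $\alpha+Y^\circ$ are at total variation distance $o(1)$. The second law does not depend on $x$, $y_0$ or $u^*$. This proves the first claim. It implies \eqref{small} for the score $B$, so the argument of Section \ref{sec:f1} applies. \qed

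\subsection{Proof of Proposition \ref{prop:ball}}
Let $a_n=\epsilon^2/\ell^2-2\sqrt q+s_*$. By \eqref{gram}, $|z_j-z_0|\le\epsilon$ if and only if $u_j\le\beta(a_n-W_{00})$. By \eqref{cdf}, given $z_0$ with $|W_{00}|\le T_1$, the variable $N$ is binomial with mean
\[
(1+o(1))\,\Lambda\{u\le\beta(a_n-W_{00})\}+o(1).
\]
Also, $W_{00}$ converges in law to $\mathcal N(0,2)$. Pass to a subsequence along which $a_n$ is bounded above or tends to $+\infty$.

In the first case, $a_n\le W_{00}$ and $|W_{00}|\le T_1$ with probability bounded away from $0$. On this event the mean is bounded, by Lemma \ref{lem:sel}(1). This gives (1).

In the second case, $a_n-W_{00}\ge A$ with probability $1-o(1)$, for each fixed $A>0$. Integrate \eqref{intensity} over $A\beta-1\le u\le A\beta$ and $|\xi|\le1$. By Lemma \ref{lem:geo}(1), the mean is then at least $e^{A\beta/2}$ for large $n$. Since $\beta\asymp\sqrt{\log n}$ and $A$ is arbitrary, (2) follows. \qed

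\end{document}
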